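# MINIMAL DEPTH OF WIDE FLOWS: $L^1$ APPROXIMATION OF STRONG SOLUTIONS TO THE EIKONAL EQUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A strong solution $u$ of the one-source eikonal equation can be approximated by integrating the cost $|\nabla u|$ along an autonomous unit-speed flow. The known $L^1$ estimate on the unit ball requires a time horizon, or depth, as large as the contrast $C_u=\sup|\nabla u|/\inf|\nabla u|$. We study how far this depth can be lowered when the complexity of the vector field is unrestricted and the stopping radius at the source tends to zero. The contrast turns out to be irrelevant. In dimension $d\ge3$, depth $1$ suffices for every strong solution, and we compute the worst-case error at each smaller depth exactly. In the plane, trajectories obstruct one another, and every depth below $\sqrt{8/3}$ fails for some solution. Nevertheless, a large absolute constant suffices for all planar strong solutions. The saving has a price: for solutions that are $C^2$ off the source, any depth below the length of the longest characteristic forces an error at least of order $\Lambda^{-2}$ for $\Lambda$-Lipschitz fields. Under a fixed Lipschitz bound, $C_u$ is therefore the optimal worst-case depth.

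## 1 INTRODUCTION

Residual networks are often modeled by flows of differential equations, with the time horizon $T$ in the role of depth (E, 2017). Density theorems are available for many such models (Li et al., 2022; Ruiz-Balet and Zuazua, 2023). It is harder to decide how much depth a target needs, because a lower bound must account for every flow that could represent it.

The paper *Rate of approximation by flows: a case study on the eikonal equation*, cited below as RAF, gives a concrete setting for this question. The target solves $|\nabla u|=f$ with a point source. The approximant integrates $f$ along a static unit vector field, until time $T$ or until the trajectory comes within $\varepsilon$ of the source. Theorem 2.1 of RAF bounds the $L^1$ error on the unit ball by

$$C_1(C_u-T)_+^2+C_2(4E)^{\alpha}+C_3\varepsilon. \tag{1}$$

Here $E$, assumed small, is the error in approximating a rescaled characteristic field of $u$, and $\alpha>0$ depends on $u$. The first term does not decrease as the layers become wider, which suggests that media of high contrast need deep networks.

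In this paper, we test that interpretation. A trajectory need not follow a characteristic to produce the right value. It may move to a place where $f$ has a suitable size and circle there until time $T$. The question is whether one autonomous field can arrange this for nearly all starting points at once. Our contributions, all for strong solutions and the $L^1$ norm, are as follows.

- For $d\ge3$ and unrestricted fields, the threshold $C_u$ can be replaced by $1$ and by nothing smaller. We find the exact worst-case error at every depth as $\varepsilon\to0$ (Theorem 3.1).
- For $d=2$, we construct a counterexample at every depth below $\sqrt{8/3}$. We also prove that, with unrestricted fields, an absolute constant depth suffices for every medium (Theorem 3.2).
- For targets that are $C^2$ off the source, we prove that depths below the maximal characteristic length require unbounded Lipschitz constants. This length can be arbitrarily close to $C_u$ (Theorem 3.3).

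## 2 RELATED WORK

**Depth of flow approximation** The closest result is (1). RAF also observes numerically an error that is quadratic in the missing time. That experiment truncates the characteristic field, whereas we minimize over all fields. Cheng et al. (2026) identify the minimal time for approximating a diffeomorphism with a sub-Finsler distance. Their controls are time-dependent and uniformly Lipschitz, and their output is the terminal map, so their theory does not cover the present model. We know of no earlier contrast-independent depth bound for it.

**Routing by flows** Compressing small cells and steering them separately is a familiar approach to $L^p$ approximation (Li et al., 2022; Ruiz-Balet and Zuazua, 2023; see also Brenier and Gangbo, 2003). Álvarez-López et al. (2024) use disjoint curves to interpolate finite data by autonomous fields. Our Lemma A.2 builds on both ideas. Liu et al. (2026) prove exact finite interpolation by autonomous flows in all dimensions $d\ge2$, along with an obstruction to uniform approximation. These works do not impose our unit-speed constraint, under which every detour costs depth.

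**Planar obstructions** Dupont et al. (2019) discuss the limitations caused by non-crossing trajectories. In fluid mechanics, Shnirelman (1994) uses the extra room in $d\ge3$ to approximate generalized flows, while the planar area-preserving group has infinite diameter (Eliashberg and Ratiu, 1991). In our problem the planar obstruction exists, but costs only a bounded amount of depth.

## 3 MINIMAL DEPTH

### 3.1 TARGET SPACE

Let $d\ge2$ and place the source at $0$. Write $B_r$ for the open ball of radius $r$ about the source, and $B=B_1$. Following RAF, let $\Sigma$ consist of the Lipschitz functions $u\ge0$ on $\mathbb R^d$ that vanish at $0$, are $C^1$ elsewhere, and have a Lipschitz cost $f=|\nabla u|$ with

$$0<a:=\inf f\le b:=\sup f<\infty .$$

Thus $C_u=b/a$. We extend $f$ continuously to $0$. A *characteristic* is a trajectory of $V_u=-\nabla u/|\nabla u|$.

If $u$ is $C^2$ off the source, the characteristic from $x$ is unique. We denote its length by $\tau(x)$ and put $\tau_{\max}=\sup_B\tau$. As noted in RAF, $\tau_{\max}\le C_u$.

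### 3.2 HYPOTHESIS SPACE

Fix $T,\varepsilon>0$. A curve $z$ is *absorbed* at the first time $\sigma\in[0,\infty]$ at which it meets $\overline B_\varepsilon$. Its cost is

$$J(z)=\int_0^{T\wedge\sigma}f(z(t))\,dt,\qquad T\wedge\sigma=\min\{T,\sigma\}.$$

**Definition 3.1.** *A field $V$ is admissible if it is locally Lipschitz outside $\overline B_\varepsilon$ and $|V|\le1$. Denote its flow by $\varphi_V$, and set*

$$\Gamma_u^{T,\varepsilon}(V)(x)=J(\varphi_V(x,\cdot)),\qquad \mathcal E(u,T,\varepsilon)=\inf_{V\ \mathrm{admissible}}\|u-\Gamma_u^{T,\varepsilon}(V)\|_{L^1(B)}.$$

The hypothesis space of RAF consists of the functions $\Gamma_u^{T,\varepsilon}(W/|W|)$, with $W$ a nowhere vanishing member of a family $\mathcal W$ of Lipschitz fields. Our lower bounds therefore apply to every choice of $\mathcal W$.

Our upper bounds use only *regular* fields: smooth unit fields on $\mathbb R^d$ that are constant outside a compact set. They also hold when $\mathcal W$ is the family of ReLU networks of unrestricted size (Remark B.3).

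### 3.3 DEPTH BOUNDS AND THEIR CONSEQUENCES

**Theorem 3.1.** *Let $d\ge3$. For all $u\in\Sigma$ and $T,\varepsilon>0$,*

$$\mathcal E(u,T,\varepsilon)\le b\int_B\max\{\varepsilon,|x|-T\}\,dx. \tag{2}$$

*Moreover, for every $T>0$,*

$$\sup_{u\in\Sigma,\ f\le1}\ \limsup_{\varepsilon\to0}\mathcal E(u,T,\varepsilon)=\int_B(|x|-T)_+\,dx. \tag{3}$$

*Proof idea.* Suppose $T\ge1$. Waiting at $x$ produces the value $Tf(x)$. If this is too large, we follow the characteristic for a while before waiting. If it is too small, we move straight toward the source instead. The intermediate value theorem selects the waiting point. We compress small cells into thin tubes along these curves, and in dimension at least three the tubes can be made disjoint. See Appendix B.1. □

The right side of (3) is at most $\frac d2|B|(1-T)_+^2$. The quadratic form of the depth term in (1) survives, but its threshold no longer depends on the target.

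**Theorem 3.2.** *Let $d=2$.*

*(i) If $T\ge10^{12}$, then $\mathcal E(u,T,\varepsilon)\le\pi b\varepsilon$ for all $u\in\Sigma$ and $\varepsilon>0$.*

*(ii) If $0<T<\sqrt{8/3}$, there are $u\in\Sigma$ and $c>0$ such that $\mathcal E(u,T,\varepsilon)\ge c$ for all sufficiently small $\varepsilon$.*

*Proof idea.* For (ii), accuracy at one point forces its trajectory to be nearly straight. This trajectory separates a second set of points from the expensive region that they must visit, and going around it takes too long.

For (i), points whose value is too small travel to an expensive region along escape routes. These routes cut across characteristics. We design them so that an intercepted trajectory can follow the route backward and still keep its cost low enough. The coarea formula provides short routes with this property, and a multiscale construction assembles them with a uniform bound on travel time. See Appendices B.2 and B.3. □

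Let $T_d$ be the infimum of the numbers $T_0$ such that $\lim_{\varepsilon\to0}\mathcal E(u,T,\varepsilon)=0$ for all $u\in\Sigma$ and $T\ge T_0$. The two theorems give

$$T_d=1\quad(d\ge3),\qquad \sqrt{8/3}\le T_2\le10^{12}.$$

The contrast reappears when the fields have bounded Lipschitz constants.

**Theorem 3.3.** *Let $d\ge2$.*

*(i) Suppose $u\in\Sigma$ is $C^2$ off the source and $0<T<\tau_{\max}$. There are $c,r,\varepsilon_0>0$, depending on $u$ and $T$, such that*

$$\|u-\Gamma_u^{T,\varepsilon}(V)\|_{L^1(B)}\ge c\Lambda^{-2}$$

*whenever $\varepsilon\le\varepsilon_0$, $\Lambda\ge1$, and $V$ is admissible and $\Lambda$-Lipschitz on $B\setminus B_r$.*

*(ii) For all $K>1$ and $0<T<K$, some $u\in\Sigma$, smooth off the source, has $C_u\le K$ and $\tau_{\max}>T$.*

*Proof idea.* An accurate field must be nearly aligned with $V_u$ at most absorbed points, and differ from it by a fixed amount at most other points. Both kinds of points occur, so there is a transition layer. For (ii), we make a logarithmic spiral into a characteristic. See Appendix B.4. □

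If $T\ge\tau_{\max}$, the fixed field $V_u$ has pointwise error at most $b\varepsilon$ on $B$. For these targets, $\tau_{\max}$ is thus the exact depth threshold for fields with uniform local Lipschitz bounds off the source. Its supremum over media of contrast at most $K$ is $K$.

## 4 LIMITATIONS AND FUTURE WORK

We have not determined $T_2$, and neither planar constant has been optimized. We also do not know whether the exponent in $\Lambda^{-2}$ is sharp.

The upper bounds concern expressivity. The fields are built using $u$, and we give no bound on network size and no training procedure. The constructions discard sets of small measure, so they do not give uniform approximation. Viscosity solutions with shocks are not considered.

## A PROPERTIES OF TRAJECTORIES

### A.1 THE COST INEQUALITY AND SMOOTHING

Every $1$-Lipschitz curve satisfies

$$\int_0^t f(z(s))\,ds\ge u(z(0))-u(z(t)). \tag{4}$$

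Away from the source, equality holds exactly for characteristics. Along a characteristic, $u\ge0$ decreases at rate at least $a$, so the source is reached within time $u(x)/a$. Hence $a|x|\le u(x)\le b|x|$. By (4), a curve absorbed by time $T$ has

$$J(z)\ge u(z(0))-b\varepsilon. \tag{5}$$

**Smoothing convention.** For the upper bounds, we may assume that $u$ is smooth off the source, provided we require only uniform continuity of $f$. Indeed, for $0<\eta<a$, mollification with a partition of unity gives $\tilde u\in C^\infty(\mathbb R^d\setminus\{0\})$ with

$$|\tilde u-u|+|\nabla\tilde u-\nabla u|\le\eta\min\{|x|,|x|^{-1}\}.$$

Then $\tilde u>0$ off the source, and $|\nabla\tilde u|$ is uniformly continuous with values in $[a-\eta,b+\eta]$. The pointwise error of any field changes by at most $(T+1)\eta$, and we let $\eta\to0$ at the end.

We use this convention through Appendix B.2, and write $\omega$ for the modulus of continuity of $f$.

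### A.2 CHOOSING WHERE TO WAIT

Let $\gamma$ be a unit-speed curve starting at $x$. For $t\le T$ in its domain, define

$$c_\gamma(t)=\int_0^t f(\gamma(s))\,ds+(T-t)f(\gamma(t)).$$

Call $\gamma$ *$\kappa$-expensive* if $c_\gamma(t)\ge u(x)-\kappa$ for some such $t$. Call it *cheap* if, for some such $t$, either

- (a) $c_\gamma(t)\le u(x)$, or
- (b) $|\gamma(t)|\le\varepsilon/2$ and $\int_0^tf(\gamma)\le u(x)$.

A characteristic followed to $\overline B_{\varepsilon/2}$ is cheap. It satisfies (b) if it arrives by time $T$, and otherwise satisfies (a) at $t=T$.

**Lemma A.1.** *Let $\gamma$ be cheap and $\kappa$-expensive, with $\kappa\ge b\varepsilon$. There is $t_0\le T$ such that every $1$-Lipschitz curve $z$ with $\sup_{t\le T}|z(t)-\gamma(t\wedge t_0)|\le\delta\le\varepsilon/2$ satisfies*

$$|J(z)-u(z(0))|\le\kappa+T\omega(\delta)+b\delta.$$

*Proof.* In case (a), continuity gives $t_0$ with $u(x)-\kappa\le c_\gamma(t_0)\le u(x)$. The integral $\int_0^Tf(z)$ differs from $c_\gamma(t_0)$ by at most $T\omega(\delta)$. It bounds $J(z)$ from above, and equals $J(z)$ unless $z$ is absorbed by time $T$. In that event, (5) gives the lower bound.

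In case (b), let $t_0$ be the time specified there. Then $z$ is absorbed by time $t_0$, so $J(z)\le u(x)+T\omega(\delta)$, and (5) again applies. In both cases $|u(x)-u(z(0))|\le b\delta$. □

### A.3 REALIZING MANY ROUTES BY ONE FIELD

A *network* is a finite sequence of simple, piecewise smooth, unit-speed arcs $P_j$. The arc $P_j$ runs from an origin $o_j$ to an end $e_j$, and meets the earlier arcs at most at $e_j$. An end that lies on no earlier arc is *free*. Each arc is designated *one-way* or, when $d=2$, possibly *two-way*.

The *route* from a point is defined using the first arc $P_j$ containing it. On a one-way arc, travel forward to $e_j$. On a two-way arc, travel backward to $o_j$ and then forward to $e_j$. Repeat from $e_j$, and stop on reaching a free end. The arc indices decrease, so the route is finite. We parametrize it by arc length.

**Lemma A.2.** *Let $Q_1,\dots,Q_m$ be disjoint closed rectangular boxes of diameter at most $h$. Suppose a network meets $Q_i$ only at the center $p_i$ of a face. Suppose also that $p_i$ is the origin of a one-way arc, straight near $p_i$, and lies on no other arc. Let $\gamma_i$ be the route from $p_i$, and let $t_i$ be a time in its domain. For every $\eta>0$, there is a regular field $V$ such that*

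$$|\varphi_V(x,t)-\gamma_i(t\wedge t_i)|\le3h\qquad(0\le t\le T)$$

*for each $i$ and all $x$ in a subset of $Q_i$ of measure at least $(1-\eta)|Q_i|$.*

*Proof.* **Step 1: disjoint lanes.** Each modification in this step can be made to change the routes, as unit-speed curves, by an arbitrarily small uniform amount.

First make the network polygonal. Replace its edges by radii in small balls about the vertices and corners, and by fine inscribed polygons elsewhere.

Next treat the two-way arcs in order. Draw a close parallel copy on each side of $P_j$. Each copy starts just short of $e_j$, past the last intermediate junction, and runs backward to join $P_j$ at $o_j$. Cut each later arc that ends in the interior of $P_j$ where it meets a copy. Make $P_j$ and both copies one-way. We now have an embedded forest oriented toward its roots, with the $p_i$ among its leaves.

The routes from the $p_i$ can be pulled apart into disjoint simple arcs. For $d\ge3$, use general position. For $d=2$, replace each edge by a bundle of parallel copies, one for each route using it. Proceed from the leaves to the roots. At each vertex, form the outgoing bundle by placing the incoming bundles side by side in their angular order. This creates no crossings.

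Round the corners, and make the $i$th arc start with a short segment along the outer normal $n_i$ of $Q_i$. Cut it at a positive time close to $t_i$, and prolong it by a smooth simple coil of length $T+1$ inside a tiny ball. We obtain disjoint smooth embedded arcs $\lambda_i$, meeting the boxes only at $p_i$, with

$$|\lambda_i(t)-\gamma_i(t\wedge t_i)|\le h/2\qquad(0\le t\le T).$$

**Step 2: extension.** Near $Q_i\cup\lambda_i$, choose a smooth unit field that equals $n_i$ near $Q_i$ and is the unit tangent on $\lambda_i$. These compact sets are disjoint and contractible, so the resulting map from their union to $S^{d-1}$ is null-homotopic. By the homotopy extension theorem, it extends to a continuous unit field that is constant outside a large ball. Mollify this extension, glue it to the local fields by a cutoff, and normalize.

This gives a regular field with the $\lambda_i$ as trajectories. By continuous dependence, trajectories starting on the face of $Q_i$ sufficiently near $p_i$ stay within $h/2$ of $\lambda_i(t)$ and meet no box for $0<t\le T$.

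**Step 3: compression.** Choose coordinates with $p_i=0$, $n_i=(1,0)$ and $Q_i=[-l,0]\times R$, where $R$ is a centered box. For small $\delta>0$, take $\beta\in C_c^\infty(\operatorname{int}Q_i)$ with $\beta\ge0$ and $\beta=1$ on $[-2\delta,-\delta]\times(1-\delta)R$. Inside $Q_i$, replace the field by the normalization of

$$W(x_1,x')=(1,-M\beta(x)x').$$

Consider a trajectory starting in $[-l,-2\delta]\times(1-\delta)R$. Its first coordinate increases, while $x'$ moves radially inward and is multiplied by a factor of at most $e^{-M\delta}$. It therefore exits within time $2h$, as close to $p_i$ as we wish if $M$ is large. Step 2 then gives the bound $2h+h/2+h/2$. Before the exit, the trajectory is within $h$ of $p_i$ and the route is within $2h$ of $p_i$. Choose $\delta$ according to $\eta$, and then $M$. □

## B PROPOSITIONS AND PROOFS

### B.1 PROOF OF THEOREM 3.1

For $x\in B\setminus\{0\}$, put $\kappa(x)=b\max\{\varepsilon,|x|-T\}$. We first find a cheap, $\kappa(x)$-expensive curve from $x$.

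If $Tf(x)\ge u(x)$, take the characteristic, which is expensive at $t=0$. Otherwise, take the segment to $0$, which is cheap at $t=0$. By (4), it satisfies

$$c_\gamma(T\wedge|x|)\ge u(x)-b(|x|-T)_+.$$

Choose finitely many disjoint closed cubes $R_k\subset B\setminus\{0\}$ of side at most $h$, covering all but measure $h$ of $B$. Let $x_k$ be a corner of $R_k$. Let $\gamma_k$ be its curve, with the time $t_k$ given by Lemma A.1. Approximate each $\gamma_k$ within $h$ by a unit-speed polygon from $x_k$.

Subdivide each $R_k$ by a fine grid. Discard the subcubes meeting any polygon, and shrink the others slightly about their centers. We can do this with a further loss of measure at most $h$. The grid edges in $R_k$ contain a spanning tree joining every vertex to $x_k$ by a path of length at most $dh$. Join the center of one face of each shrunken cube to a nearest grid vertex by a segment.

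Since $d\ge3$, an arbitrarily small perturbation fixing the $x_k$ makes the polygons simple and disjoint, and makes each meet the trees and connecting segments only at its own starting point. They still miss the shrunken cubes. Together, these arcs form a one-way network. Every route from a shrunken cube in $R_k$ reaches $x_k$ within time $O(h)$ and then follows its polygon.

Lemma A.2 gives a regular field whose trajectories from $R_k$ stay within $O(h)$ of $\gamma_k(t\wedge t_k)$, apart from an exceptional set of total measure $O(h)$. By Lemma A.1, the error outside this set is at most $\kappa(x_k)+o(1)$, uniformly as $h\to0$. Everywhere in $B$ it is at most $b\max\{1,T\}$. Letting $h\to0$ proves (2).

For $u(x)=|x|$, every approximant is at most $T$. Its error is therefore at least $\int_B(|x|-T)_+dx$, which gives (3). □

### B.2 PROOF OF THEOREM 3.2(i)

Let $d=2$, $S=10^8$ and $T\ge10^{12}$. The flow of $\nabla u/|\nabla u|^2$ identifies $\mathbb R^2\setminus\{0\}$ with $\{u=1\}\times(0,\infty)$. The compact curve $\{u=1\}$ is therefore connected, and we obtain smooth orthogonal coordinates $(\theta,u)$ with $\theta\in S^1$. Call an arc *vertical* if $\theta$ is constant on it, and *horizontal* if $u$ is constant. Characteristics run vertically downward.

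Put $w=T\log u$ and $q=|\nabla w|=Tf/u$, and define

$$\Omega_{\rm hi}=\{0\}\cup\Big\{q\ge\frac T{T-S}\Big\},\qquad \Omega_{\rm lo}=\{q<1\},\qquad \Omega_{\rm deep}=\{q\le\tfrac12\}.$$

Since $q\ge Ta/(b|x|)$, the closed set $\Omega_{\rm hi}$ contains a neighborhood of $0$. Outside it, $q<2$.

Let $P$ be an arc with origin $o$ that meets $\Omega_{\rm hi}$ at most at its end. Call $P$ *safe* if, apart from finitely many vertical subarcs, every $y\in P$ satisfies

$$\int_{P[o,y]}f\,ds+(T-\ell)f(o)\le u(y),\qquad \ell=\operatorname{length}P[o,y]. \tag{6}$$

This inequality will allow a characteristic intercepted at $y$ to go back to $o$ and wait.

**Lemma B.1.** *Let $Z\supset\Omega_{\rm hi}$ be closed, and let $x\in\Omega_{\rm lo}\setminus Z$ with $\operatorname{dist}(x,Z)\le r\le2$. There are one or two safe arcs in $\overline B(x,13r)$, of total length at most $1100r$, whose union contains $x$. Each meets the union of $Z$ and the preceding arc, if any, exactly at its end.*

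*Proof.* Put $Y=Z\cup\Omega_{\rm deep}$ and $\rho=\operatorname{dist}(x,Y)\le r$. Outside $Y$ we have $1/2<q<2$.

**Step 1: a short arc to $Y$.** Suppose $\rho>0$. Let $x(s)$, $0\le s\le\rho$, be a shortest segment from $x$ to $Y$. On it, $|w-w(x)|\le2\rho$. Let $A_s$ be the vertical arc from $x(s)$ up to the level $w(x)+4\rho$. There is a least $s_*$ such that $A_{s_*}$ meets $Y$.

If $s_*=0$, follow $A_0$ to its first point in $Y$. This takes length at most $8\rho$.

Suppose $s_*>0$. For $s<s_*$, the function $w$ increases by at most $6\rho$ along $A_s$, at rate greater than $1/2$. Thus $A_s$ has length at most $12\rho$ and lies in $U=\overline B(x,13\rho)\setminus Y$. The length bound extends to $s_*$ by continuity. The coarea formula gives

$$\int_{\mathbb R}\operatorname{length}(U\cap\{w=v\})\,dv=\int_Uq\le338\pi\rho^2 .$$

Choose $v\in[w(x)+3\rho,w(x)+4\rho]$ for which this length is at most $1062\rho$. The points of the arcs $A_s$, $s<s_*$, at level $v$ form a connected subset of $U\cap\{w=v\}$. Its closure contains a horizontal arc joining $A_0$ to $A_{s_*}$, of length at most $1062\rho$.

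Go up $A_0$ to level $v$, along this arc, and then up or down $A_{s_*}$ to $Y$. If $A_0$ and $A_{s_*}$ lie on the same vertical line, go directly along that line instead. In either case, stop at the first point of $Y$. We obtain a simple arc $P\subset\overline B(x,13\rho)$ of length at most $1082\rho$.

**Step 2: $P$ is safe.** Let $y$ lie on its horizontal part. On $P[x,y]$ we have $u\le u(y)$, and hence $f\le u(y)/(T-S)$. Also,

$$Tf(x)\le u(x)\le e^{-3\rho/T}u(y).$$

The left side of (6), divided by $u(y)$, is therefore at most

$$1+\frac{\ell S}{T(T-S)}-\Big(1-\frac\ell T\Big)\big(1-e^{-3\rho/T}\big)\le1+\frac{2200\rho S}{T^2}-\frac{3\rho}{4T}\le1.$$

**Step 3: reaching $Z$.** Let $p$ be the end of $P$, or let $p=x$ if $\rho=0$. If $p\in Z$, we are done. Otherwise $p\in\Omega_{\rm deep}$. Draw a segment from $p$ toward a point of $Z$ nearest to $x$, stopping at its first point in $Z$. It lies in $\overline B(x,13r)$ and has length at most $14r\le28$.

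On this segment $q\le2$, so $u$ varies by a factor of at most $e^{56/T}$. Since $Tf(p)\le u(p)/2$, the left side of (6) is at most

$$(56/T+1/2)e^{56/T}u(y)\le u(y).$$

Take this safe segment as the first arc. If it does not contain $x$, take as the second arc $P$, stopped at its first meeting with the segment. □

**Lemma B.2.** *Every finite set $X\subset\Omega_{\rm lo}\cap B_2$ is contained in a network of safe two-way arcs, each of length at most $2200$, whose routes all end in $\Omega_{\rm hi}$ and have length at most $S-2$.*

*Proof.* At each moment, let $Z$ be the union of $\Omega_{\rm hi}$ and the arcs already built. Stage $k=0,1,\dots$ begins with every point of $X$ within $r_k=2^{1-k}$ of $Z$. This holds initially because $0\in Z$.

Choose a maximal subset $X_k\subset X$ with mutual distances greater than $r_k/2$. Comparing areas of discs of radius $r_k/4$ shows that a closed disc of radius $26r_k$ contains at most $105^2$ points of $X_k$. We can therefore color $X_k$ greedily with $105^2$ colors so that points of the same color are more than $26r_k$ apart.

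Process the colors in turn. For each point of the current color not yet in $Z$, add the arcs of Lemma B.1 with $r=r_k$. The constructions for one color lie in disjoint discs. At the end of the stage $X_k\subset Z$, so the next stage can begin. Stop after a stage with $X_k=X$.

All free ends lie in $\Omega_{\rm hi}$. A route visits arcs in decreasing order, so it uses at most one construction for each color in each stage. It spends at most twice an arc's length on that arc. Its length is thus at most

$$2200\cdot105^2\sum_{k\ge0}r_k=97{,}020{,}000<S-2.\qquad\square$$

*Proof of Theorem 3.2(i).* We may assume $\varepsilon<1$. Choose $u_0>0$ so small that $K_0=\{u\le u_0\}\subset\Omega_{\rm hi}\cap B_{\varepsilon/2}$.

**Gates.** The set $\{x\in\overline B\setminus\{0\}:q(x)\le1-\varepsilon\}$ is a compact subset of $\Omega_{\rm lo}$. By compactness, there are finitely many closed horizontal arcs in $\Omega_{\rm lo}\cap B_2$, each of length at most $1$, such that the characteristic from any point of this set meets one within time $1$. Call these arcs *gates*. We take them at distinct levels, so they are disjoint. Mark one endpoint of each, and let $N$ be the network of Lemma B.2 for the marked points.

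**Cells.** Take a fine grid in $(\theta,u)$ whose vertical lines avoid the ends of the arcs of $N$ and their finitely many vertical subarcs. Keep the closed cells that lie in $B\setminus K_0$ and miss $N$ and the gates. Let $h$ bound their diameters. As the mesh tends to zero, these cells exhaust $B\setminus K_0$ in measure.

Since the coordinates are orthogonal, the interior of each cell contains a Euclidean rectangle $Q_i$ of relative area $1-o(1)$. Within the cell, join the midpoint $p_i$ of a side of $Q_i$ to a point $x_i$ on the adjacent vertical grid line by a segment.

From $x_i$, move vertically downward. On meeting a gate, turn along it toward its marked endpoint. Stop at the first point of $N\cup K_0$. These paths avoid the interiors of the retained cells, and any two coincide after they meet. Append them to $N$, together with their initial segments, as one-way arcs, each stopped when it meets an earlier arc. The resulting network satisfies the assumptions of Lemma A.2.

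Fix $x=x_i$ and let $\gamma$ be the route from $x$.

**The route is $b\varepsilon$-expensive.** If $q(x)\ge1-\varepsilon$, then $c_\gamma(0)=q(x)u(x)\ge u(x)-b\varepsilon$. Otherwise, $\gamma$ reaches $N$ within time $2$, and a point $y\in\Omega_{\rm hi}$ at some time $t\le S$. By (4),

$$c_\gamma(t)\ge u(x)-u(y)+(T-S)f(y)\ge u(x).$$

**The route is cheap.** Suppose its initial descent ends at a point $y$ at time $s$. If $s>T$, then $c_\gamma(T)\le u(x)$. Otherwise,

$$c_\gamma(s)=u(x)-u(y)+(T-s)f(y).$$

If $y\in K_0$, condition (b) holds. If $y$ is on a gate, then $Tf(y)<u(y)$ and (a) holds.

In the remaining case, $y$ lies on a two-way arc $P$ of $N$. By the choice of grid, $y$ is not an end of any arc, $y\notin\Omega_{\rm hi}$, and (6) holds at $y$. If $s\ge S$, then $(T-s)f(y)\le u(y)$, which gives (a). If $s<S$, the route goes back to the origin $o$ of $P$, arriving at time $s+\ell\le T$. By (6),

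$$c_\gamma(s+\ell)\le u(x)-u(y)+\int_{P[o,y]}f\,ds+(T-\ell)f(o)\le u(x).$$

Lemmas A.1 and A.2, with $\delta=4h$, now give regular fields with error at most $b\varepsilon+o(1)$ on $B\setminus K_0$, outside a set of measure $o(1)$. On $K_0$ the error is $u\le b\varepsilon$. The error on $B$ is always at most $bT$, so letting the mesh tend to zero proves the theorem. □

**Remark B.3.** A regular field $V$ is a uniform limit on $\mathbb R^d$ of continuous piecewise affine fields $W$ with finitely many pieces. Every such map is represented exactly by a ReLU network (Arora et al., 2018). Eventually $W$ has no zeros, and Gronwall's inequality shows that the trajectories of $W/|W|$ converge uniformly to those of $V$ on $[0,T]$. Lemma A.1 requires only uniform closeness of trajectories. Both upper bounds therefore hold for ReLU networks of unrestricted size.

### B.3 PROOF OF THEOREM 3.2(ii)

In this subsection, translate the plane so that the source is $x_s=(T/2,0)$. The balls $B$ and $B_\varepsilon$ remain centered at the source. Let $I=[0,x_s]$, let $\Pi$ be the nearest-point projection onto $I$, and put $D(x)=|x-\Pi(x)|$. Our example is a cone with a narrow trench along $I$.

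**Lemma B.4.** *For every $\delta>0$ there is $u\in\Sigma$, with source $x_s$, such that $u=|x|+\delta$ and $f=1$ on $\{D\ge\delta\}$, and $f\ge1$ on $\{u\ge\delta\}$.*

*Proof.* Let $\kappa=\min\{1/4,\delta/(2T)\}$. For large $M$, put

$$g(x)=\kappa|x-x_s|+MD(x)^2,\qquad g_0(x)=|x|+\delta .$$

Take a smooth even convex function $\psi$ with $\psi(t)=|t|$ for $|t|\ge\delta/4$, and set

$$u=\tfrac12\big(g+g_0-\psi(g-g_0)\big).$$

Outside the transition region $\{|g-g_0|\le\delta/4\}$, we have $u=\min\{g,g_0\}$. Inside it, $u>0$ and $\nabla u$ is a convex combination of the two gradients. Near $I$, we have $u=g$. For large $M$, we have $g>g_0+\delta/4$ on $\{D\ge\delta\}$, since $|x|\le D+T/2$.

The projection satisfies $(x-y)\cdot(x-\Pi(x))\ge D(x)^2$ for all $y\in I$. In the transition region $MD^2\ge(1-\kappa)|x|$, so

$$x\cdot\nabla g\ge-\kappa|x|+2MD^2\ge|x|.$$

Both gradients have radial component at least $1$ there, and thus $f\ge1$. Where $g<g_0-\delta/4$ and $u=g\ge\delta$, we have $D<\delta$ and hence $MD^2\ge\delta/2$. This gives $f\ge\sqrt{2M\delta}-\kappa\ge1$ for large $M$.

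Finally,

$$|\nabla g|^2=\kappa^2+4\kappa M\frac{x-x_s}{|x-x_s|}\cdot(x-\Pi(x))+4M^2D^2\ge\kappa^2 .$$

Near $x_s$, the middle term is homogeneous of degree one about $x_s$ and Lipschitz on circles, so it is Lipschitz. Away from $x_s$, $\nabla u$ is locally Lipschitz. Thus $f$ is Lipschitz and bounded above and away from zero, and $u\in\Sigma$. □

*Proof of Theorem 3.2(ii).* Put $A=(T,0)\in B$. If $|x|=T$, then

$$|x-x_s|^2=\frac{T^2}4+\frac{|x-A|^2}2 .$$

Since $3T^2/8<1$, there is such a point in $B$ and in the open first quadrant with $|x-A|>T/2$. Moving it slightly outward, we find $0<\eta<T/2$ and a closed disc $U_1\subset B$ in that quadrant with

$$|x|>T+\eta,\qquad|x-A|>T/2+\eta\qquad(x\in U_1).$$

Choose a closed disc $U_0\subset B$ on which $|z|<T$ and $|z-A|<\eta/4$. We require its polar angles to be positive and smaller than all those of $U_1$.

Take $u$ from Lemma B.4, with $\delta$ small in terms of these choices. Let $\varepsilon$ be so small that $\overline B_\varepsilon\subset\{u<\delta\}$, a subset of $\{D<\delta\}$. Fix an admissible $V$, and write $\Gamma=\Gamma_u^{T,\varepsilon}(V)$.

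If $\Gamma>u+\delta$ throughout $U_0$, the error is at least $\delta|U_0|$. Otherwise, some $z\in U_0$ has

$$\Gamma(z)\le|z|+2\delta<T. \tag{7}$$

**Step 1: the trajectory from $z$ forms a wall.** Denote it by $\alpha$. It reaches $\{u\le\delta\}$ by time $T$, since otherwise its cost would be at least $T$. Let $t_1$ be its first time in $\{D\le\delta\}$, and put $y=\alpha(t_1)$. By (4) and (7),

$$t_1+|y|=t_1+u(y)-\delta\le\Gamma(z)\le|z|+2\delta .$$

Thus $\alpha([0,t_1])$ lies in the ellipse $\{p:|p-z|+|p|\le|z|+2\delta\}$. This ellipse is contained in the open strip of half-width $\mu=O(\sqrt\delta)$ about the line $\mathbb Rz$. The polar angle of $z$ is bounded away from zero and $D(y)=\delta$, so $|y|<\eta/2$ for small $\delta$.

**Step 2: no point of $U_1$ reaches the trench.** Suppose the trajectory $\beta$ from $x\in U_1$ first reaches $\{D\le\delta\}$ at a time $t_2\le T$. Throughout this time, $|\beta|>\eta$. For small $\delta$, its initial and final points therefore lie on opposite sides of the strip. Take a subarc that crosses the closed strip from side to side.

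Let $\xi(p)=p\cdot z/|z|$. Points of the strip with $\xi\le0$ are at distance at least $|x|-\mu>T$ from $x$, because $x\cdot z>0$. Since $|\beta|>\eta$, the subarc lies in $\{\xi>\eta/2\}$.

We claim that, by time $t_2$, $\beta$ visits a point of the closed strip with $\xi\ge|z|$. If the subarc does not, it crosses the rectangle $\eta/2\le\xi\le|z|$ of the strip from side to side. A subarc of $\alpha$ crosses this rectangle from end to end, so the two meet. By uniqueness for the ODE, either $x\in\alpha([0,t_1])$ or $\beta$ has passed through $z$. The first alternative is impossible because $x$ lies outside the strip. This proves the claim.

Hence $\beta$ comes within $\mu$ of a point $p=\xi z/|z|$ with $\xi\ge|z|$. We have $|x-p|\ge|x-z|-(\xi-|z|)$ and $D(p)\ge\xi-T/2$. Consequently,

$$t_2\ge|x-z|+|z|-T/2-2\mu-\delta\ge T+\eta/2-2\mu-\delta>T,$$

a contradiction.

It follows that $\Gamma=T$ on $U_1$, where $u>T+\eta$. In either case, the error is at least $\min\{\delta|U_0|,\eta|U_1|\}$, independently of $V$ and of small $\varepsilon$. □

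### B.4 PROOF OF THEOREM 3.3

The source is again at $0$.

*Proof of (i).* Choose $x_1\in B$ with $\tau(x_1)>T$. There are $\delta>0$ and a closed ball $U_1\subset B\setminus\{0\}$ about $x_1$ with the following property: for small $\varepsilon$, every $1$-Lipschitz curve from $x\in U_1$ that is absorbed by time $T$ has cost at least $u(x)+\delta$. Otherwise, the Arzelà–Ascoli theorem would give a $1$-Lipschitz curve from $x_1$ to $0$, of duration at most $T$, with equality in (4). It would be the characteristic, which is too long.

Choose also a closed ball $U_0\subset B\setminus\{0\}$ on which $u\le aT/2$. Fix a closed annulus $R\subset B\setminus\{0\}$ containing both balls, let $r$ be half its inner radius, and take $\varepsilon_0<r$ small. Constants below depend only on $u$ and $T$.

Write $e=\Gamma_u^{T,\varepsilon}(V)-u$ and $E=\|e\|_{L^1(B)}$. Let $\mathcal A$ be the set of points absorbed by time $T$. Since $e\ge aT/2$ on $U_0\setminus\mathcal A$ and $e\ge\delta$ on $U_1\cap\mathcal A$,

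$$|U_0\setminus\mathcal A|+|U_1\cap\mathcal A|\le CE. \tag{8}$$

The function $m=f+\nabla u\cdot V$ is $C\Lambda$-Lipschitz on $B\setminus B_r$. Write $\varphi_t=\varphi_V(\cdot,t)$. Choose $s=c_0/\Lambda\le T$, with $c_0$ so small that, for $|t|\le s$, trajectories from $R$ remain in $B\setminus B_r$ and $m$ changes by at most $a/8$ along them. For $x\in R$, the definition of $\Gamma$ gives

$$e(x)-e(\varphi_sx)=\int_0^sm(\varphi_tx)\,dt\qquad(x\in\mathcal A),$$

$$e(x)-e(\varphi_{-s}x)=\int_{T-s}^Tf(\varphi_tx)\,dt-\int_{-s}^0m(\varphi_tx)\,dt\qquad(x\notin\mathcal A).$$

The relevant difference is at least $as/8$ on

$$G=\{x\in R\cap\mathcal A:m\ge a/4\}\cup\{x\in R\setminus\mathcal A:m\le3a/4\}.$$

The maps $\varphi_{\pm s}$ are bi-Lipschitz on $R$ with constant $\exp(c_0)$. Integrating over $G$ therefore gives

$$|G|\le C\Lambda E. \tag{9}$$

If $\Lambda E$ exceeds a small fixed constant, we are done. Otherwise, (8) and (9) show that $m<a/4$ on at least half of $U_0$, and $m>3a/4$ on at least half of $U_1$. Let $\bar m$ be the truncation of $m$ to $[a/4,3a/4]$. Its gradient vanishes almost everywhere in $R\setminus G$. The Poincaré inequality on the connected annulus $R$ yields

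$$c\le\int_R|\nabla\bar m|\le C\Lambda|G|\le C\Lambda^2E.\qquad\square$$

*Proof of (ii).* Choose $k$ with $\max\{1,T\}<k<K$. Let $\gamma$ be a unit-speed logarithmic spiral in a coordinate plane with $\frac d{ds}|\gamma(s)|=-1/k$. Its part in $B\setminus\{0\}$ has length $k$, so it contains a compact subarc $P$ of length greater than $T$.

In a thin tube about a slightly longer subarc, write $x=\gamma(s)+\nu$ with $\nu\perp\gamma'(s)$, and put $n(s)=\gamma(s)/|\gamma(s)|$. Take a smooth cutoff $0\le\zeta\le1$ along the longer subarc, equal to $1$ on $P$. Take also a smooth logarithmic cutoff $0\le\psi\le1$, equal to $1$ near $0$ and vanishing on $[\delta,\infty)$, with $|t\psi'(t)|\le\delta$. Define

$$u(x)=|x|-\zeta(s)\psi(|\nu|)\,n(s)\cdot\nu$$

in the tube, and $u=|x|$ elsewhere. Writing $n=-\gamma'/k+n^\perp$ with $n^\perp\perp\gamma'$, we obtain

$$\nabla u=-\gamma'/k+(1-\zeta\psi)n^\perp+O(\delta).$$

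Hence $1/k-O(\delta)\le f\le1+O(\delta)$. For small $\delta$, we have $u\in\Sigma$ and $C_u\le K$. On $P$, the identity $\nabla u=-\gamma'/k$ is exact. Thus $P$ is part of a characteristic, and $\tau_{\max}>T$. □
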